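# Online learning with partial information when the learner pays to move

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate-regret bounds against shifting comparators charge the comparator for changing arms, while the learner changes arms for free. We ask what multiplicative guarantee is possible under graph-based feedback when both pay the distance they travel in a metric on the arms.

Suppose side observations reach only arms at the minimum distance. This includes bandit feedback on every metric, and every connected feedback graph with its own shortest-path metric. We determine the best ratio for each such instance, up to a factor subpolynomial in the number of arms $d$, the diameter and the horizon. The answer is the largest value, over independent sets, of size divided by aspect ratio. Without locality the characterization fails: a union of $O(\log d)$ cliques can force ratio $\Omega(d/\log d)$.

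As an application, we give a randomized $n^{o(1)}$-competitive algorithm for the wall problem of robot navigation. The best previous bound we know of is $O(n^{4/9}\log n)$.

## 1 Introduction

Lykouris, Sridharan and Tardos [LST18] study learners who see the loss of the arm they play and of its neighbors in a feedback graph. They bound the learner's loss by a multiple of the comparator's loss, plus a term governed by the independence number $\alpha$. For bandits, their freezing technique also handles a comparator that changes arms, at a fixed charge per change.

This guarantee treats the two sides differently. The comparator pays for each change, while the learner draws a new arm every round. When arms are locations or machine configurations, moving costs the learner as much as anyone else. Partial information makes this cost especially important, because she must travel in order to observe.

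*If both sides pay for movement, what ratio can the learner guarantee, and what replaces the independence number?*

### 1.1 Our contribution

**Our results.** Let $\rho$ be a metric on the arms with nonzero distances in $[1,\Delta]$. Write $\operatorname{sep}(S)$ and $\operatorname{diam}(S)$ for the smallest and largest distances between distinct points of $S$. Define the *metric independence number*

$$\alpha_\rho=\max_{S\text{ independent}}\ |S|\cdot\frac{\operatorname{sep}(S)}{\operatorname{diam}(S)},$$

where a singleton has value $1$. Call the feedback graph *local* if all its edges have length $1$. For horizon $T$, let $N=\max\{d,\Delta,T,4\}$.

- In Section 3, we achieve ratio $\alpha_\rho N^{o(1)}$ for every local graph. For bandits on a line this is $N^{o(1)}$, although $\alpha=d$.
- In Section 4.1, we prove a lower bound of $\alpha_\rho/32$ for every local instance, at a polynomial horizon.
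- In Section 4.2, we show that locality cannot be dropped. There is an instance with $\alpha=O(\log d)$, and polynomial diameter and horizon, on which every learner has ratio $\Omega(d/\log d)$.
- In Section 5, we obtain ratio $\exp(O(\sqrt{\log n\log\log n}))$ for the wall problem.

**Our techniques.** The main step combines $b$ algorithms, each responsible for one region. Running them in turn would multiply the ratio by $b$. We lose only a polylogarithmic factor in the ratio. The factor $b$ is paid at the start and when the comparator changes region.

Travel costs force us to run one algorithm at a time until it exhausts a budget. All such runs cost about the same, so we score a run by whether it reaches the end of a dyadic time interval. A failed interval is split in half, and each interval length has its own bandit algorithm for choosing regions. Approximate regret against shifting comparators keeps the number of splits small. We apply this reduction recursively to a random hierarchy of regions.

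### 1.2 Related work

Feedback graphs are due to Mannor and Shamir [MS11]. The small-loss bounds of [LST18] were extended in [LLZ20], and expected regret $\widetilde O(\sqrt{\alpha L^\star}+\alpha)$ was recently obtained in [ZZLM26]. Movement is free in these works. Bandits with switching or movement costs [DDKP14, KLM17], including with feedback graphs [AMM19], have been studied through additive regret against a fixed arm.

With full information our problem is essentially a metrical task system [BLS92]. Blum and Burch [BB00] relate such systems to shifting experts. The worst-case randomized ratio is $\Theta(\log^2d)$ [BCLL19, BCR23]. The traversal algorithm of [BLS92] uses only its own costs and has ratio $O(d)$. We know of no previous metric-by-metric characterization under bandit feedback. The bandit access in [ACEPS23] restricts queries to predictors, with the costs still visible.

For the wall problem, the deterministic ratio is $\Theta(\sqrt n)$ [PY91, BRS97]. Berman et al. [BBFKRS96] achieved $O(n^{4/9}\log n)$ using randomization.

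We borrow several tools. Lemma 3.3 is an in-expectation version of the shifting argument of [LST18, Section 5.3], which builds on [AAGO06]. Lemma 3.2 adapts randomized marking [BLS92]. The hierarchy combines the decompositions of [LS93] and [CKR01]. Batching [ADT12], bandits over restarted algorithms [CSZ19], and dyadic time intervals [DGS15] are established ideas. A similar balance between branching and depth appears in approximating edit distance [AKO10].

## 2 Model

### 2.1 Feedback and movement

There is a set $V$ of $d\ge2$ arms, a known undirected graph $G$ on $V$, and a known metric $\rho$ of diameter $\Delta$. Distinct arms are at distance at least $1$. An oblivious adversary fixes $\ell^1,\dots,\ell^T\in[0,1]^V$. In round $t$ the learner plays $I(t)$, then observes the losses of $I(t)$ and its neighbors.

The cost of a sequence of arms $f$ on an interval $J=[s,e]$ is

$$\operatorname{cost}_J(f)=\sum_{t=s}^e\ell^t_{f(t)}+\sum_{t=s+1}^e\rho(f(t-1),f(t)).$$

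We omit $J$ when it is $[1,T]$, and write $L=\log_2d$.

By the definition of $\alpha_\rho$, if $r\le D$ and $S$ is independent with pairwise distances in $[r,D]$, then

$$|S|\le\alpha_\rho D/r.\tag{1}$$

### 2.2 Competitive ratio

Let $\mathrm{CR}_T(G,\rho)$ be the infimum of all $C$ for which some learner guarantees

$$\mathbb E[\operatorname{cost}(I)]\le C\,(\operatorname{cost}(f)+\Delta)$$

for all losses and all sequences $f$. The term $\Delta$ accounts for the comparator's choice of starting point.

## 3 The black-box reduction for local feedback graphs

**Theorem 3.1.** *If $G$ is local, then*

$$\mathrm{CR}_T(G,\rho)\le\alpha_\rho\cdot(\log N)^{O(1)}\exp\!\big(O(\sqrt{\log\Delta\cdot\log\log N})\big).$$

Fix the losses and a comparator $f$. A *routine on* $U\subseteq V$ is an algorithm that plays in $U$ and can be launched at any round with fresh randomness.

A *charge* is a nonnegative function $\phi$ on time intervals such that $\sum_i\phi(J_i)\le\phi(J)$ for disjoint subintervals $J_i$ of $J$. An example is $J\mapsto\operatorname{cost}_J(f)$.

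A routine has *guarantee* $(W,\phi)$ if the following holds for every interval $J$ during which $f$ stays in $U$. Given any earlier history, a copy launched at the start of $J$ has expected cost at most $W+\phi(J)$ on $J$. The learner knows $W$. The charge may depend on $f$ and the losses, and is used only in the analysis. Enlarging $W$ or $\phi$ preserves a guarantee.

**Using side observations.** Our first routine handles sets of small diameter.

**Lemma 3.2.** *If $U$ has diameter $D$ and independence number $a$, there is a routine on $U$ with guarantee $(W,\,W\operatorname{cost}(f))$, where $W=4La(D+2)$.*

*Proof.* The routine works in phases, each beginning with all arms unmarked. It picks a uniformly random unmarked arm and stays there until the loss of the stay reaches $1$. It then marks that arm and every neighbor whose loss during the stay was at least $1$. The phase ends when all arms are marked.

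For the analysis, set all losses after $J$ to $1$, so that every stay ends. Consider a stay that begins with $m$ unmarked arms spanning $e$ edges. Let $\theta_i$ be the first round by which arm $i$ accumulates loss $1$ from the start of the stay. These times do not depend on the arm picked.

Picking $i$ marks $i$ and each neighbor $j$ with $\theta_j\le\theta_i$. Every edge contributes in at least one direction, and Turán's theorem gives $m+2e\ge m^2/a$. The expected number of new marks is therefore at least $(m+e)/m\ge m/(2a)$.

Thus the potential $\sum_{i\le m}1/i$ falls by at least $1/(2a)$ in expectation. It starts at most $2L$, so a phase has at most $4La$ stays in expectation. Each stay costs at most $D+2$.

During a phase completed within $J$, the comparator either moves or sits on an arm that gets marked. Either way it pays at least $1$. Hence at most $\operatorname{cost}_J(f)+1$ phases meet $J$. ∎

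**Choosing among regions.** The *freezing algorithm* for $b$ arms sets $\eta=1/(4b)$ and keeps $p_i\propto\exp(-\eta Y_i)$, where $Y_i$ is the cumulative estimated loss. It sets probabilities below $\eta$ to zero, renormalizes to obtain $w$, and draws from $w$. The estimate is $y_i=x_i/w_i$ for the played arm, whose loss is $x_i$, and $0$ for the others.

**Lemma 3.3.** *For adaptively chosen losses $x^u\in[0,1]^b$ and any fixed sequence $j(u)$ with at most $X$ changes, the freezing algorithm has expected loss at most*

$$\tfrac32\,\mathbb E\sum_ux^u_{j(u)}+12b(1+\ln 4b)(X+1).$$

*Proof.* Unfrozen arms satisfy $p_i\le w_i\le\frac43p_i$. Hence $y_i\le1/\eta$ and $p_iy_i\le1$. Also, $Y_i$ grows only when $Y_i-\min_kY_k\le\ln(4b)/\eta$. So any two cumulative estimates always differ by at most $R=(1+\ln4b)/\eta$.

Consider a segment on which the comparator is $j$, and let $Z_i$ be the increase of $Y_i$ there. Then $Z_i\le Z_j+2R$ for all $i$. At the start of the segment, $p_j\ge e^{-\eta R}/b\ge e^{-2\eta R}$. The standard exponential-weights inequality gives

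$$\sum_u\langle p^u,y^u\rangle\le Z_j+2R+\frac\eta2\sum_{u,i}p_i^u(y_i^u)^2\le Z_j+2R+\frac\eta2\sum_iZ_i\le\frac98(Z_j+2R).$$

The algorithm's loss on the segment is $\sum_u\langle w^u,y^u\rangle\le\frac32Z_j+3R$. Sum over segments and use $\mathbb E y_j^u\le\mathbb E x_j^u$. ∎

**The reduction.** Suppose $U$ is partitioned into $U_1,\dots,U_b$, with a routine $\mathcal A_i$ on each part. Let the charge $X(J)$ count the steps of $f$ within $J$ that go from one part to another.

> **Algorithm 1: Dyadic restarts**
>
> **Require:** routines $\mathcal A_1,\dots,\mathcal A_b$, a number $W$, and a launch round $s$.
>
> For each depth $h=0,\dots,\lceil\log_2T\rceil$, start a copy $\mathcal B_h$ of the freezing algorithm. Visit the interval $[s,\,s+2^{\lceil\log_2T\rceil}-1]$ at depth $0$.
>
> To *visit* an interval $K$ at depth $h$:
>
> 1. Draw $i$ from $\mathcal B_h$ and launch a fresh copy of $\mathcal A_i$ at the first unplayed round.
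> 2. Follow it until $K$ ends or its cost since launch exceeds $6W$. The visit *fails* if that cost exceeds $6W$.
> 3. Report loss $1$ to $\mathcal B_h$ if the visit failed, and $0$ otherwise.
> 4. If it failed, visit at depth $h+1$, from left to right, the halves of $K$ that still contain unplayed rounds.

For $W\ge1$, a visit to a single round cannot fail, so the recursion is well defined.

**Lemma 3.4.** *Suppose each $\mathcal A_i$ has guarantee $(W,\phi)$, with $W\ge\max\{1,\operatorname{diam}U\}$. Then Algorithm 1 has guarantee*

$$(\Gamma bW,\ \Gamma\phi+\Gamma bWX),$$

*where $\Gamma=c\log_2^2N$ for an absolute constant $c\ge1$.*

*Proof.* Let $f$ stay in $U$ during $J=[s,e]$, and write $X=X(J)$. Imagine the algorithm running to completion, with zero losses after round $T$. Among the depth-$h$ intervals that meet $J$, let $n_h$ be the number visited and $F_h$ the number that fail. Then $n_0=1$ and $n_{h+1}\le2F_h$.

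Treat all depth-$h$ intervals meeting $J$, from left to right, as rounds of $\mathcal B_h$. An unvisited interval has zero losses, which leave $\mathcal B_h$ unchanged. At a visited interval, draw the randomness of all $b$ routines before $\mathcal B_h$ makes its choice. Let $x_i$ indicate that $\mathcal A_i$ would fail if chosen. This is a valid adaptive loss sequence.

At interval $K$, compare with the part $j(K)$ containing $f(\min K)$. This sequence is fixed and changes at most $X$ times. All but at most $X+1$ of the intervals lie inside $J$ and contain no step between parts. For such an interval, the guarantee of $\mathcal A_{j(K)}$ applies to its unplayed portion. Conditional on the history up to the visit, Markov's inequality gives

$$\Pr[x_{j(K)}=1]\le\frac{W+\phi(K)}{6W}.$$

The intervals are disjoint, so Lemma 3.3 yields

$$\mathbb EF_h\le\frac32\left(\frac{\mathbb En_h}{6}+\frac{\phi(J)}{6W}+X+1\right)+12b(1+\ln4b)(X+1).$$

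Consequently $\mathbb En_{h+1}\le\frac12\mathbb En_h+\frac12Q$, where

$$Q=\frac{\phi(J)}W+54b(1+\ln4b)(X+1)\ge1.$$

By induction, $\mathbb En_h\le Q$ for every $h$.

A visit costs at most $W$ for the initial move, $6W$ before its last round, and $W+1$ in its last round. This is at most $9W$. The expected cost on $J$ is therefore at most $9WQ(\lceil\log_2T\rceil+1)$. Since $b\le d$, the lemma follows. ∎

Regions may have very different values of $W$. Set $\Lambda=4(L+3)\Gamma^2$, and note that $16L^2\le\Lambda=O(\log^5N)$.

**Corollary 3.5.** *Suppose $\mathcal A_i$ has guarantee $(W_i,\phi)$, with $W_i\ge\max\{1,\operatorname{diam}U\}$, and let $\Sigma=\sum_iW_i$. There is a routine on $U$ with guarantee $(\Lambda\Sigma,\ \Lambda\phi+\Lambda\Sigma X)$.*

*Proof.* Replace each $W_i$ by $\max\{W_i,\Sigma/b\}$, rounded up to a power of two. The new values sum to at most $4\Sigma$, and there are at most $L+2$ distinct ones.

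Apply Lemma 3.4 to each class of equal values. Each resulting routine has guarantee $(4\Gamma\Sigma,\ \Gamma\phi+4\Gamma\Sigma X)$. Apply the lemma once more to combine the classes. ∎

**A hierarchy of regions.** Fix $\beta\ge4$, and let $H\ge1$ be the least integer with $\beta^H>\Delta$.

**Lemma 3.6.** *If $G$ is local, there are random, successively coarser partitions of $V$ into cells of levels $0,\dots,H$, with a single cell at level $H$, that satisfy the following. Give a level-$0$ cell mass $\mu$ equal to its independence number, and a level-$i$ cell mass $\mu=\beta^i$ for $i\ge1$.*

*(a) Level-$0$ cells have diameter at most $2L$, and level-$j$ cells have diameter at most $6L\beta^j$.*

*(b) For $i\le j$, the level-$i$ cells inside a level-$j$ cell have total mass at most $\Lambda\alpha_\rho\beta^j$.*

*(c) Arms $u,v$ lie in different level-$j$ cells with probability at most $(\Lambda/\beta)^j\rho(u,v)$.*

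*Proof.* We build level $0$ one color at a time. In the graph induced by the uncolored arms, grow a ball until adding the next layer would at most double it. Make the ball a cell of the current color, and set that layer aside. Repeat on what remains. The arms set aside are passed to the next color.

Each ball has radius at most $L$, and each color covers at least half of the uncolored arms. So there are at most $L+1$ colors, and no edge joins two cells of the same color. By locality, each arm is within distance $L$ of its ball's center.

Let $Z_0$ be the set of centers. For $j\ge1$, let $Z_j$ be a maximal subset of $Z_{j-1}$ with pairwise distances at least $\beta^j$. Then $|Z_H|=1$.

Independently for each $j$, draw a uniformly random order of $Z_j$ and a uniform $R_j\in[\beta^j,2\beta^j]$. The parent of $z\in Z_{j-1}$ is the first point of $Z_j$ within distance $R_j$, which exists by maximality. Let $a_j(v)\in Z_j$ be the ancestor of the center of $v$'s ball. Level-$j$ cells consist of the arms with the same $a_j$.

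(a) We have $\rho(v,a_j(v))\le L+2\sum_{i=1}^j\beta^i\le3L\beta^j$.

(b) For $i\ge1$, the relevant points of $Z_i$ are at least $\beta^i>1$ apart, so they are independent. They lie within $3\beta^j$ of their common ancestor. By (1), there are at most $6\alpha_\rho\beta^{j-i}$ of them.

For $i=0$, maximum independent sets of same-colored cells have an independent union. By (1) and (a), the total mass is at most $(L+1)\cdot6L\alpha_\rho\beta^j\le\Lambda\alpha_\rho\beta^j$.

(c) Fix $z,z'\in Z_{j-1}$, and sort $Z_j$ by distance to $\{z,z'\}$. Their parents differ only if the first point in the random order to reach either of them reaches exactly one. For the $m$-th closest point to do so, $R_j$ must fall between its distances to $z$ and $z'$, and it must precede the $m-1$ closer points. The parents therefore differ with probability at most

$$\sum_{m\le d}\frac{\rho(z,z')}{m\beta^j}\le\frac{2L\rho(z,z')}{\beta^j}.$$

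Now induct on $j$. The case $j=0$ holds because nonzero distances are at least $1$. By the induction hypothesis and the bound in (a),

$$\mathbb E\,\rho(a_{j-1}(u),a_{j-1}(v))\le\rho(u,v)+6L\beta^{j-1}(\Lambda/\beta)^{j-1}\rho(u,v)\le7L\Lambda^{j-1}\rho(u,v).$$

Multiply by $2L/\beta^j$ and use $14L^2\le\Lambda$. ∎

*Proof of Theorem 3.1.* Draw the hierarchy once, and condition on it. By Lemmas 3.2 and 3.6, each level-$0$ cell $U$ has a routine with guarantee $(W_U,\phi_0)$, where

$$W_U=\Lambda\mu(U),\qquad\phi_0=\Lambda^2\alpha_\rho\operatorname{cost}(f).$$

If $U$ has level $j\ge1$, each child $U'$ satisfies $\operatorname{diam}U\le\Lambda\beta\mu(U')$. Add the latter amount to $W_{U'}$ and apply Corollary 3.5. This gives a routine on $U$ with

$$W_U=\Lambda\sum_{U'}\big(W_{U'}+\Lambda\beta\mu(U')\big).$$

Unrolling the recursion and applying Lemma 3.6(b) at each level,

$$W_U\le\overline W_j:=(j+1)\Lambda^{j+2}\alpha_\rho\beta^{j+1}.$$

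Let $X_j$ count the steps of $f$ between different level-$j$ cells. By Corollary 3.5, all level-$j$ routines admit the charge

$$\phi_j=\Lambda\phi_{j-1}+\overline W_jX_{j-1}.$$

The learner runs the level-$H$ routine from round $1$.

Now average over the hierarchy. Lemma 3.6(c) gives $\mathbb EX_j([1,T])\le(\Lambda/\beta)^j\operatorname{cost}(f)$. Hence

$$\mathbb E\phi_H([1,T])\le\Big(\Lambda^{H+2}+\sum_{j=1}^H(j+1)\Lambda^{H+j+1}\beta^2\Big)\alpha_\rho\operatorname{cost}(f).$$

Since $\beta^{H-1}\le\Delta$, we also have $\overline W_H\le(H+1)\Lambda^{H+2}\beta^2\alpha_\rho\Delta$. Therefore

$$\mathrm{CR}_T(G,\rho)\le(H+1)^2\Lambda^{2H+1}\beta^2\alpha_\rho.$$

Take $\beta=4\exp(\sqrt{\ln\Delta\ln\Lambda})$. Then $H\le1+\sqrt{\ln\Delta/\ln\Lambda}$, and the theorem follows. ∎

**Remark 3.7.** Suppose $G$ has no edges and each $\ell^t$ is a function of the learner's earlier actions. The same bound holds against any fixed sequence $f$ whose loss is always zero. Indeed, the level-$0$ cells are single arms, so their guarantees are immediate and Lemma 3.2 is not needed. The charges depend only on $f$ and the hierarchy. Lemmas 3.3 and 3.4 already condition on the history.

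## 4 Lower bounds for local and long-range feedback

Both constructions hide a uniformly random index $g$ during a *phase* made of blocks of rounds. We couple the real run with a *null run* that is independent of $g$. Blocks of the null run may *reveal* indices, and the two runs agree before the first block that reveals $g$.

**Lemma 4.1.** *Let $m\ge2$ be an integer, and call a block costly if the learner pays at least $c$ in it. Suppose that, in the null run:*

1. *each block is costly with probability at least $p$, given the past;*
2. *at most an $i/m$ fraction of the indices are revealed up to and including the $i$-th costly block.*

*If the phase has at least $2m/p$ blocks, its expected real cost is at least $cm/8$.*

*Proof.* By Markov's inequality for the waiting time, the null run has at least $m$ costly blocks with probability at least $1/2$. Given such a run, its $i$-th costly block also occurs in the real run with probability at least $1-i/m$. The expected cost is at least $\frac c2\sum_{i=1}^m(1-i/m)=c(m-1)/4\ge cm/8$. ∎

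### 4.1 Every local instance

**Theorem 4.2.** *If $G$ is local and $T\ge8d^2\Delta$, then $\mathrm{CR}_T(G,\rho)\ge\alpha_\rho/32$.*

*Proof.* If $G$ is complete, then $\alpha_\rho=\Delta=1$, and all-ones losses prove the claim. Otherwise let $S$ attain $\alpha_\rho$, with size $k\ge2$, separation $r$ and diameter $D$.

A phase hides $g\in S$ and has $2k^2$ blocks of $\lceil r\rceil$ rounds. Arms outside $S$ always have loss $1$. Each block attacks a uniformly random $a\in S$, which has loss $1$ throughout the block unless $a=g$. The other arms of $S$ have loss $0$. The null run makes no exception for $g$. A block reveals $a$ if the learner observes $a$ during it.

In the null run, a revealing block costs at least $r/2$. If the learner never plays in $S\setminus\{a\}$, she loses $\lceil r\rceil$. Otherwise she plays both an arm of $S\setminus\{a\}$ and an arm that observes $a$. These are distinct by independence. By locality, their distance is at least $\max\{1,r-1\}\ge r/2$.

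Each block costs at least $r/2$ with probability at least $1/k$. To see this, fix the learner's randomness and consider her play when no arm is attacked. If she observes an arm of $S$, an earliest such arm is attacked, and so revealed, with probability $1/k$. If she observes none, she plays outside $S$ throughout the block, whichever arm is attacked.

By Lemma 4.1 with $m=k$, a phase costs at least $kr/16$ in expectation. Run $q=\lceil\Delta/D\rceil$ independent phases, followed by zero losses. The phases take at most $8d^2\Delta$ rounds.

The comparator that follows the hidden arms has $\operatorname{cost}(f)+\Delta\le2qD$. Some fixed realization of the losses costs the learner at least $qkr/16$ in expectation. The ratio is at least $kr/(32D)$. ∎

### 4.2 Long-range observations

On the uniform metric, Lemma 3.2 gives ratio $O(\alpha\log d)$ for every graph. With two distance scales, the ratio can be exponential in $\alpha$.

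**Theorem 4.3.** *For infinitely many $d$, there is a disjoint union $G$ of at most $2\log_2d$ cliques and a metric with two nonzero distances, both at most $d^3$, such that for all $T\ge d^6$,*

$$\mathrm{CR}_T(G,\rho)\ge\frac d{32\log_2d}.$$

*Proof.* Let $k\ge2$, $n=2^k$ and $D=n^3$. There is a group for each $u\in\{0,1\}^k$, with arms $(u,1),\dots,(u,k)$, so $d=nk$. Distances are $1$ within a group and $D$ between groups. Join $(u,i)$ to $(v,i)$ when $u_i=v_i$. This gives $2k$ disjoint cliques. From within one group, at least one arm of every other group is unobservable.

Hide a group $g$, and use $n^3$ blocks of $D$ rounds, followed by zero losses. Each block attacks a uniformly random group $v$. A random subset of its arms is spared, and its remaining arms have loss $1$ throughout the block. All other losses are $0$. The spared set is uniform among subsets of odd size if $v=g$, and of even size otherwise. The null run always uses even subsets.

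A block reveals the attacked group if the learner observes all $k$ of its arms. Generate their losses in the order in which she first observes them. The first $k-1$ are independent fair bits under either parity, which gives the required coupling.

Call a block costly if it costs at least $D$, including the move into its first round. In the null run, with probability $n^{-1}2^{1-k}=2/n^2$, the group where she starts the block is attacked and nothing is spared. She then pays at least $D$, whether she stays or leaves.

During a stretch of blocks that are not costly, she stays in one group and can reveal only that group. A costly block reveals at most one group. So at most $2i$ groups are revealed through the $i$-th costly block. Lemma 4.1 with $m=n/2$ gives expected cost at least $nD/16$.

An odd set is nonempty. The comparator can therefore stay in $g$ with zero loss, moving distance at most $1$ per block. Thus $\operatorname{cost}(f)+\Delta\le2D$, and the ratio is at least $n/32\ge d/(32\log_2d)$. ∎

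## 5 Euclidean bandits and robot navigation

### 5.1 Arms in Euclidean space

For $S\subset\mathbb R^k$ with at least two points, comparing volumes gives $|S|\le(3\operatorname{diam}(S)/\operatorname{sep}(S))^k$. Hence $\alpha_\rho\le3d^{1-1/k}$. For fixed $k$, the cubic grid with bandit feedback attains this order. By Theorems 3.1 and 4.2, its optimal ratio is $d^{1-1/k+o(1)}$ at every polynomial horizon $T\ge8d^2\Delta$.

### 5.2 The wall problem

A point robot starts at the origin and must reach the line $x=n$. The plane contains finitely many disjoint, open, axis-parallel rectangles of width at least $1$, fixed in advance. The robot discovers them by touch and may travel along their boundaries. Let $\mathrm{OPT}$ be the length of a shortest obstacle-avoiding path.

**Theorem 5.1.** *A randomized robot can reach the wall with expected travel at most $\exp(O(\sqrt{\log n\log\log n}))\cdot\mathrm{OPT}$.*

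*Proof.* Rescale by a constant factor so that $n$ is an integer and all widths are at least $2$. First suppose we know $g\ge1$ with $\mathrm{OPT}\le gn$. The robot uses two maneuvers, neither of which moves left.

- To *climb* to a height, it moves vertically. Whenever it hits a horizontal side, it follows that side to the right corner and continues. Its vertical travel equals the height difference.
- To *try* line $x=c$ with range $R$, it moves right until it reaches the line or hits an obstacle. If it hits one, it searches that side for a corner, up to distance $R$ in each direction. If it finds a corner, it follows the horizontal side to its right end. Finally it climbs back to its initial height. Its vertical travel is at most $4R$.

Let $y_c$ be the height at which an optimal path first meets $x=c$. Then $|y_c|\le gn$ and $\sum_c|y_{c+1}-y_c|\le gn$.

A try from $(x,y)$ with $c-1\le x<c$ reaches or passes line $c$ whenever $|y-y_c|\le R$. Indeed, an obstacle that it hits extends across line $c$ and does not contain $(c,y_c)$. It therefore has a corner within range.

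Run the learner of Theorem 3.1 on arms $\{-n,\dots,n\}$, with the line metric and no feedback edges. Allocate $n$ consecutive rounds to each $c=1,\dots,n$.

When the learner plays $i$ in a round allocated to $c$, the robot climbs to height $gi$. If it is left of line $c$, it tries that line with range $g$. The learner's loss is $1$ if the robot is still left of the line, and $0$ otherwise. If all $n$ rounds have loss $1$, the robot makes an extra try with range $2gn$, which succeeds. So it always starts the rounds for $c$ at $x\ge c-1$. It stops at the wall, and later losses are zero.

Each loss vector is determined by the learner's earlier actions. The fixed comparator that plays the integer nearest to $y_c/g$ has zero loss and movement at most $2n$. Here $\alpha_\rho\le2$, $\Delta=2n$ and $T=n^2$. By Remark 3.7,

$$\mathbb E[\operatorname{cost}(I)]\le n\exp\!\big(O(\sqrt{\log n\log\log n})\big).$$

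Horizontal travel, the first climb, and the at most $n$ successful ordinary tries total $O(gn)$. The other climbs cost $g$ times the learner's movement. Failed tries and extra tries cost at most $12g$ per unit of her loss. The expected travel is thus at most $gn\Phi$, for a known $\Phi=\exp(O(\sqrt{\log n\log\log n}))$.

To remove the assumption on $g$, make independent attempts with $g=1,2,4,\dots$. Abandon an attempt if an extra try fails or its travel reaches $4gn\Phi$, and retrace it to the origin. Once $gn\ge\mathrm{OPT}$, each attempt succeeds with probability at least $3/4$. The first such $g$ has $gn\le2\,\mathrm{OPT}$, since $\mathrm{OPT}\ge n$. Summing the geometric series gives expected travel $O(\Phi\cdot\mathrm{OPT})$. ∎

## 6 Conclusions

When both sides pay to move and observations are local, the metric independence number determines the competitive ratio up to a factor $N^{o(1)}$. Three questions remain open.

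- ***The remaining factor.*** Our upper bound depends on the diameter and, weakly, on the horizon. Can the overhead be made polylogarithmic, even on a line?
- ***Long-range observations.*** In Theorem 4.3, evaluating a group requires seeing all its arms together. Which parameter captures this for an arbitrary graph and metric?
- ***A leading constant close to one.*** Our ratio multiplies both the comparator's loss and its movement. Can the multiplier of the loss be reduced to $1+\epsilon$, with movement charged at $\alpha_\rho N^{o(1)}\operatorname{poly}(1/\epsilon)$?

## References

[AAGO06] C. Allenberg, P. Auer, L. Györfi, G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT 2006.

[ACEPS23] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Mixing predictions for online metric algorithms. ICML 2023.

[ADT12] R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML 2012.

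[AKO10] A. Andoni, R. Krauthgamer, K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. FOCS 2010.

[AMM19] R. Arora, T. Marinov, M. Mohri. Bandits with feedback graphs and switching costs. NeurIPS 2019.

[BB00] A. Blum, C. Burch. On-line learning and the metrical task system problem. Machine Learning, 2000.

[BBFKRS96] P. Berman, A. Blum, A. Fiat, H. Karloff, A. Rosén, M. Saks. Randomized robot navigation algorithms. SODA 1996.

[BCLL19] S. Bubeck, M. Cohen, J. Lee, Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. SODA 2019.

[BCR23] S. Bubeck, C. Coester, Y. Rabani. The randomized $k$-server conjecture is false! STOC 2023.

[BLS92] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. JACM, 1992.

[BRS97] A. Blum, P. Raghavan, B. Schieber. Navigating in unfamiliar geometric terrain. SIAM J. Computing, 1997.

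[CKR01] G. Călinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.

[CSZ19] W. C. Cheung, D. Simchi-Levi, R. Zhu. Learning to optimize under non-stationarity. AISTATS 2019.

[DDKP14] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC 2014.

[DGS15] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML 2015.

[KLM17] T. Koren, R. Livni, Y. Mansour. Multi-armed bandits with metric movement costs. NeurIPS 2017.

[LLZ20] C.-W. Lee, H. Luo, M. Zhang. A closer look at small-loss bounds for bandits with graph feedback. COLT 2020.

[LS93] N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica, 1993.

[LST18] T. Lykouris, K. Sridharan, É. Tardos. Small-loss bounds for online learning with partial information. COLT 2018; full version arXiv:1711.03639.

[MS11] S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. NeurIPS 2011.

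[PY91] C. Papadimitriou, M. Yannakakis. Shortest paths without a map. Theoretical Computer Science, 1991.

[ZZLM26] M. Zhang, Y. Zhang, H. Luo, P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861, 2026.
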